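# Rounding and the Sizes of Semidefinite Branch-and-Cut Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting-plane proof that uses the semidefinite matrix cuts ($N_+$-cuts) of Lovász and Schrijver contains solutions of semidefinite programs, and these may be irrational or have exponentially many digits. We ask whether such numbers can be avoided by using more cuts. For 0-1 integer programs, the answer depends on whether Gomory-Chvátal cuts are available. If they are, every proof of length $L$, with arbitrary real coefficients, can be replaced by a rational proof whose size is polynomial in $L$ and the size of the input. If they are not, length and size are not polynomially related. We give a system in $n$ variables and an inequality which is a single $N_+$-cut, but whose rational proofs by $N_+$-cuts and 0-1 branching all have size $2^{\Omega(n^{1/3})}$. In the same setting, one cut with irrational multipliers can replace $2^{\Omega(\sqrt n)}$ rational cuts, and an inequality valid for the closure $N_+(P)$ can require $2^{\Omega(\sqrt n)}$ cuts. The upper bound includes proofs of infeasibility. The lower bounds concern proofs of valid inequalities for feasible systems.

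**Key words.** Cutting-plane proofs, matrix cuts, semidefinite programming, bit complexity.

## 1 Introduction

A cutting-plane algorithm leaves behind a certificate for the bound it establishes, namely the cuts it generated and the multipliers which justify them. Following Chvátal (1973), this is called a cutting-plane proof. Its *length* is the number of cuts, and its *size* is the number of bits it occupies. Most lower bounds concern length, but size determines whether a certificate can be stored and checked. For Gomory-Chvátal cuts the distinction is harmless: Cook, Coullard and Turán (1987) showed that a proof of infeasibility can be rewritten with size polynomial in its length and the size of the input.

The multipliers of an $N_+$-cut (Lovász and Schrijver 1991) solve a semidefinite program. Such a program, even with rational data, can misbehave in three ways in which a linear program cannot:

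(i) it can be infeasible, and yet become feasible under arbitrarily small perturbations;

(ii) it can be feasible without having a rational solution;

(iii) it can have rational solutions, but only of exponential size.

See Ramana (1997), and Pataki and Touzov (2021). These are difficulties with one cut, and a proof is free to reach the same inequality by another route.

Dash (2002) studied both $N_+$-proofs and $N_*$-proofs, which also allow Gomory-Chvátal cuts. He noted that it was unknown whether the lengths and sizes of $N_+$-proofs are polynomially related. In his interpolation result for $N_*$-proofs (Proposition 5.2), rounding has a small but suggestive role: it turns the optimal values of two semidefinite programs into integers. This leads to the question studied here. *Can a longer proof get around (i)–(iii), and is it rounding that makes the difference?*

The closest earlier work concerns static sum-of-squares proofs. O'Donnell (2017) and Raghavendra and Weitz (2017) showed that proofs of low degree may need doubly exponential coefficients. Hakoniemi (2021) gave quadratic 0-1 constraints which have refutations of degree two, but only refutations of exponential size, both in this system and in polynomial calculus. Scheiderer (2016) found rational polynomials which are sums of squares over the reals but not over the rationals. None of these results applies to $N_+$-proofs, in which derived inequalities can be multiplied again and reused without limit.

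For $N_+$-proofs, lower bounds were obtained in the tree-like case by Grigoriev, Hirsch and Pasechnik (2002) and Pitassi and Segerlind (2012), and in general by Sheshadri (2026). Sheshadri's bounds are on length and hold in the presence of rounding, so they do not distinguish the measures or the systems compared here. On the positive side, Dadush and Tiwari (2020) bounded the coefficients needed in branching proofs, where all certificates come from linear programs.

We show that rounding removes all three difficulties. Every $N_*$-proof of length $L$, with arbitrary real coefficients, can be replaced by a rational one of size polynomial in $L$ and the size of the input (Theorem 3.5). Moreover, an $N_*$-proof of any rational inequality valid for $N_+(P)$ can be found in polynomial time (Theorem 3.3).

Without rounding, none of the three can be avoided. We associate with each semidefinite feasibility problem a 0-1 system and an inequality. The inequality is one $N_+$-cut if the problem is feasible. Conversely, a solution of the problem can be read off from any $N_+$-proof of the inequality whose length is below an exponential threshold (Theorem 5.5). Each of (i)–(iii) then gives an exponential lower bound, even with branching on variables (Theorem 5.6). In particular, the lengths and sizes of $N_+$-proofs are not polynomially related.

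One restriction should be stated at the outset. Our lower bounds are for exact derivations of an inequality from a feasible system. We do not determine whether length and size are polynomially related for $N_+$-proofs of infeasibility.

Section 2 defines the proof systems and disposes of branching. Section 3 treats proofs with rounding. Section 4 describes our 0-1 systems, and Section 5 contains the lower bounds. Standard facts on linear programming and total unimodularity can be found in Schrijver (1986).

## 2 Some Classes of Proofs

A *form* is an affine function on $R^n$. We identify a form $\ell$ with its vector of $n+1$ coefficients, and with the inequality $\ell\ge0$. The *literals* are the forms $x_i$ and $1-x_i$. A *system* is a finite set $\Sigma$ of forms containing all literals, and $P(\Sigma)$ is the polytope it defines. For polynomials of degree at most two, $q\equiv q'$ means that $q-q'$ is a linear combination of the polynomials $x_i^2-x_i$.

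A *certificate* for a polynomial $q$ from $\Sigma$ is an identity

$$q\equiv\sum_{g,z}\alpha_{gz}\,gz+\sigma. \tag{1}$$

Here $g$ ranges over $\Sigma$, $z$ ranges over the literals, $\alpha_{gz}\ge0$, and $\sigma$ is a sum of squares of forms. We record $\sigma$ by a positive semidefinite matrix $G$ with $\sigma=(1,x^T)G(1,x^T)^T$.

A form with a certificate is an *$N_+$-cut*. For $P=P(\Sigma)$, the set of points satisfying all $N_+$-cuts is $N_+(P)$. An integral form $\ell$ is a *Gomory-Chvátal cut*, or *G-C cut*, if $\ell+\beta$ is a non-negative combination of forms in $\Sigma$ for some $\beta<1$.

We use three simple facts.

(A) A form valid for $P$ is a non-negative combination of forms in $\Sigma$, and hence an $N_+$-cut. Thus $N_+(P)\subseteq P$, and a cut for $P$ is a cut for every polytope contained in $P$.

(B) If $\rho$ is multilinear of degree at most two and its coefficients satisfy $\|\rho\|_1\le\eta$, then $\eta\pm\rho$ have certificates from the literals. Indeed, both $\mu$ and $1-\mu$ have certificates for each monomial $\mu$.

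(C) If $N_+(P)=\emptyset$, then $-1$ is an $N_+$-cut. This follows from compactness and Farkas' Lemma.

An *$N_+$-proof* of $\ell$ from $\Sigma$ is a sequence of forms ending with $\ell$. Each is given, with its certificate, as an $N_+$-cut for $\Sigma$ and the preceding forms. An *$N_*$-proof* may also use G-C cuts. A *refutation* is a proof of $-1$. The numbers in a proof may be arbitrary reals. If all of them, including the multipliers, are rational, then the proof is *rational*, and its *size* is their total encoding length.

A *branch-and-cut proof* may also branch on a variable $x_i$, adding $-x_i$ in one branch and $-(1-x_i)$ in the other. Every branch must end with $\ell$; by (A), a refuted branch yields $\ell$ in one step. The length is the number of cuts plus the number of branchings.

The next lemma is the rotation argument of Schrijver (1980), written for certificates.

**Lemma 2.1** *Let $w$ be an integral form valid for $P(\Sigma)$. Let $\Sigma'$ be a system, and suppose that for each $g\in\Sigma'$ there is a number $M_g\ge0$ with $g+M_gw$ valid for $P(\Sigma)$. If $\ell$ is an $N_+$-cut (G-C cut) for $\Sigma'$ with multipliers $\alpha$, then $\ell+Mw$ is an $N_+$-cut (G-C cut) for $\Sigma$, for every integer $M\ge M':=\sum\alpha M_g$.*

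**Proof:** In the first case,
$$\ell+Mw\equiv\sum\alpha_{gz}(g+M_gw)z+\sum\alpha_{gz}M_g\,w(1-z)+(M-M')w+\sigma .$$
In the second, $\ell+Mw+\beta=\sum\alpha_g(g+M_gw)+(M-M')w$. Now use (A). □

**Lemma 2.2** *Let $\Sigma$ be a rational system containing an integral form $w$. From a rational $N_*$-refutation of $\Sigma\cup\{-w\}$, a rational $N_*$-proof of $w-1$ from $\Sigma$ can be constructed in polynomial time.*

**Proof:** Put $M_g=0$ for $g\in\Sigma$ and $M_{-w}=1$. Apply Lemma 2.1 to each cut in turn, with the least admissible positive $M$. Each $M$ is at most one plus the largest earlier value times the sum of the multipliers of the cut. So all values have polynomial size. The last form obtained is $Mw-1$, and then $w-1$ is a G-C cut. □

The following is a version of Lemma 5.7 of Dash (2002); see also Basu, Conforti, Di Summa and Jiang (2023).

**Lemma 2.3** *A branch-and-cut proof using $N_+$-cuts (and G-C cuts) can be converted into an $N_+$-proof ($N_*$-proof) of the same inequality and the same length. For rational proofs, the size grows at most polynomially.*

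**Proof:** At a node of the tree, let $w$ be the sum of the literals that have been set to zero. Using Lemma 2.1, replace each cut $g$ at this node by some $g+Mw$. The lemma applies because $w$ is the corresponding sum at any ancestor plus some literals.

Suppose the two branches on $x_i$ at a node have produced $\ell+M(w+x_i)$ and $\ell+M(w+1-x_i)$. We may take the same $M$ in both by adding literals. Multiplying by $1-x_i$ and $x_i$ respectively, and adding, gives $\ell+Mw$ as one $N_+$-cut. At the root $w=0$. Sizes are bounded as in Lemma 2.2. □

## 3 Proofs with Rounding

We first turn refutations into direct proofs. The argument adapts the scaling technique which Eisenbrand and Schulz (1999) used to bound the Chvátal rank.

**Lemma 3.1** *Let $\Sigma$ be a rational system and $f$ an integral form. From a rational $N_*$-refutation of $\Sigma\cup\{-f-1\}$, a rational $N_*$-proof of $f$ from $\Sigma$ can be constructed in polynomial time.*

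**Proof:** Obtain $f_k$ by rounding up every coefficient of $f/2^k$. Once $2^k>\|f\|_\infty$, the coefficients of $f_k$ are 0 or 1, so $f_k$ is valid for the cube. We derive the forms $f_k$ in order of decreasing $k$, ending with $f_0=f$.

The coefficients of $2f_{k+1}-f_k$ are 0 or 1. Hence $f_k+n+1$ follows from $f_{k+1}$ and the literals. Suppose $w=f_k+j$ has been derived, where $1\le j\le n+1$. On the cube we have $f\le2^kf_k$, so $w\le0$ implies $f\le-1$. The given refutation therefore yields a refutation of $\Sigma\cup\{w,-w\}$, and Lemma 2.2 gives $w-1$. After $n+1$ such steps we have $f_k$.

Each step uses only $\Sigma$, $w$ and the given refutation, so the sizes do not compound. □

The next lemma is the main step. It is a form of facial reduction (Borwein and Wolkowicz 1981) in which rounding makes approximate equations exact. Finding hidden equations by Diophantine approximation goes back to Grötschel, Lovász and Schrijver (1988). Monniaux and Corbineau (2011) used lattice reduction in a related way to search for sum-of-squares certificates.

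We need two standard algorithms.

- A rational piecewise linear convex function can be minimized to within $\eta$, in time polynomial in the data and $\log(1/\eta)$, over a convex body with a polynomial-time membership test and given inner and outer balls (Grötschel, Lovász and Schrijver 1988, Section 4.3). The point found is rational. After a small move towards the centre, it lies in the body.
- Given $v\in Q^{n+1}$, one can find in polynomial time an integral vector $f$ and an integer $1\le p\le p_0$ with $\|pv-f\|_1\le1/4$. Here $p_0=2^{O(n^2)}$ depends only on $n$ (Lenstra, Lenstra and Lovász 1982).

**Lemma 3.2** *Given a rational system $\Sigma$ with $N_+(P(\Sigma))=\emptyset$, a rational $N_*$-refutation of $\Sigma$ can be found in polynomial time.*

**Proof:** Scale the forms of $\Sigma$ to be integral, and regard polynomials modulo $\equiv$. We maintain two subspaces, both initially zero.

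- $E$ is spanned by integral forms $f$ such that both $f$ and $-f$ have been derived.
- $I$ is spanned by the products of these forms with literals, and by certain products $gz$ with $g\in\Sigma$ and $z$ a literal. For each such $gz$, the form $\|g\|_1(1-z)-g$ has been derived.

Multiplying the last form by $z$ gives $-gz$. So every rational element of $I$ has a rational certificate from the forms derived so far, and it can be found by linear algebra.

By (C), there is an identity $1+\sum\alpha_{gz}gz+\sigma\equiv0$ over $\Sigma$. Delete the products lying in $I$, and replace each squared form by its orthogonal projection onto $E^\perp$. This changes the left-hand side by an element of $I$. After scaling, we have

$$\delta+\sum_{gz\notin I}\alpha_{gz}\,gz+\sigma\in I,\qquad \delta+\sum\alpha_{gz}+\operatorname{tr}G=1, \tag{2}$$

where $\delta,\alpha\ge0$, and the matrix $G\succeq0$ of $\sigma$ has its range in $E^\perp$.

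The triples $(\delta,\alpha,G)$ satisfying all these conditions except membership in $I$ form a convex body within their affine hull, with explicit inner and outer balls. Let $\rho$ be the component orthogonal to $I$ of the polynomial in (2). The minimum of $\|\rho\|_1$ over the body is zero. Put
$$T=2n|\Sigma|+n+2,\qquad \epsilon=\frac1{4p_0^2},$$
and compute a rational point of the body with $\|\rho\|_1\le\epsilon/T$.

Let $\theta$ be the largest of $\delta$, the $\alpha_{gz}$, and the diagonal entries of $G$. Then $\theta\ge1/T$. In the three cases, define $q$ to be $1$, $gz$, or $v^2$ respectively. Here $v=Ge_i/G_{ii}$ if $\theta=G_{ii}$; note that $v\in E^\perp$, $\|v\|_\infty=1$ and $G-\theta vv^T\succeq0$.

In each case, the polynomial in (2) is $\theta q$ plus a polynomial with a certificate. It is also $\rho$ plus an element of $I$. By (B), we obtain a rational certificate for $\epsilon-q$.

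*Case $q=1$.* We have derived a negative constant, and are done.

*Case $q=gz$.* Let $M=\|g\|_1$. Since $M-g$ is valid for the cube,
$$\epsilon+M(1-z)-g=(\epsilon-gz)+(M-g)(1-z)$$
is an $N_+$-cut. A G-C cut removes $\epsilon$, and we add $gz$ to $I$.

*Case $q=v^2$.* Find $p\le p_0$ and an integral form $f$ with $\|pv-f\|_1\le1/4$. Then $f\notin E$, since otherwise $\|pv-f\|_2\ge\|pv\|_2\ge1$. The identity
$$\tfrac34\pm f=(pv\pm\tfrac12)^2+p^2(\epsilon-v^2)+(\tfrac14-p^2\epsilon)+\big(\tfrac14\pm(f-pv)\big)$$
shows that $\frac34+f$ and $\frac34-f$ are $N_+$-cuts. Two G-C cuts give $f$ and $-f$. We add $f$ to $E$ and its products with literals to $I$.

Each round enlarges $E$ or $I$, so there are $O(n^2)$ rounds. The generators of $E$ and $I$ have size polynomial in that of $\Sigma$, independently of the round in which they are found. □

**Theorem 3.3** *Given a rational system $\Sigma$ and a rational form $\ell$ valid for $N_+(P(\Sigma))$, a rational $N_*$-proof of $\ell$ from $\Sigma$ can be found in polynomial time.*

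**Proof:** Scale $\ell$ to be integral. By (A), the polytope defined by $\Sigma\cup\{-\ell-1\}$ has empty $N_+$-closure. Apply Lemmas 3.2 and 3.1. □

For longer proofs we must also control the intermediate inequalities. We use the decomposition of Frank and Tardos (1987), as Dadush and Tiwari (2020) did for branching proofs.

**Lemma 3.4** *For every real form $\ell\ne0$ there are integral forms $f_1,\dots,f_k$, with $k\le n+1$ and of size polynomial in $n$, with the following properties. Put $M_i=\|f_i\|_1+1$, $w_1=f_1$ and $w_i=M_iw_{i-1}+f_i$. Then:*

*(a) $\ell$ is a non-negative combination of $w_1,\dots,w_k$;*

*(b) if $x\in[0,1]^n$, $f_1(x)=\dots=f_{i-1}(x)=0$ and $f_i(x)\le-1$, then $\ell(x)<0$.*

**Proof:** Let $N=n+2$ and $r_1=\ell$. If $r_i\ne0$, Dirichlet's theorem gives an integer $1\le p\le N^{n+1}$ and an integral $f_i$ with
$$\big\|\,p\,r_i/\|r_i\|_\infty-f_i\,\big\|_\infty<1/N .$$
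Put $\lambda_i=\|r_i\|_\infty/p$ and $r_{i+1}=r_i-\lambda_if_i$. Then $\|f_i\|_\infty=p$, the support of $r_{i+1}$ is smaller than that of $r_i$, and $\|r_{i+1}\|_\infty<\lambda_i/N$.

It follows that $\lambda_{i+1}M_{i+1}\le N\|r_{i+1}\|_\infty<\lambda_i$. Since $\ell=\sum(\lambda_i-\lambda_{i+1}M_{i+1})w_i$, with $\lambda_{k+1}M_{k+1}$ read as 0, we have (a). In (b), $\ell(x)=\lambda_if_i(x)+r_{i+1}(x)\le-\lambda_i+(n+1)\lambda_i/N<0$. □

**Theorem 3.5** *Let $\Sigma$ be a rational system and let $\ell_1,\dots,\ell_L$ be real forms, with $\ell_L$ rational. Let $P_j$ be defined by $\Sigma$ and $\ell_1,\dots,\ell_{j-1}$. Suppose each $\ell_j$ is a G-C cut for $P_j$ or is valid for $N_+(P_j)$. Then $\ell_L$ has a rational $N_*$-proof from $\Sigma$ whose size is polynomial in $L$ and the sizes of $\Sigma$ and $\ell_L$.*

**Proof:** Scale $\Sigma$ to be integral. For each non-zero $\ell_j$ in turn, we derive the forms $w_1,\dots,w_k$ which Lemma 3.4 associates with it. Let $\Gamma$ consist of $\Sigma$ and all such forms derived so far. The size of $\Gamma$ is always polynomially bounded, and each derivation will use only $\Gamma$.

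Suppose we are treating $\ell=\ell_j$, and the next form to be derived is $w_i$. By Lemma 3.4(a), $P(\Gamma)\subseteq P_j$. By Lemma 3.1, it suffices to give a refutation of $\Gamma\cup\{-w_i-1\}$ of polynomial size.

If $w_{h+1}\le0$, then on the cube $M_{h+1}w_h\le-f_{h+1}\le M_{h+1}-1$. So $-w_{i-1},\dots,-w_1$ can be derived successively as G-C cuts. Let $\Gamma'$ be the resulting integral system, and $P'=P(\Gamma')$. On $P'$ we have $f_1=\dots=f_{i-1}=0$ and $f_i\le-1$. Hence $\ell<0$ on $P'$.

If $\ell$ is valid for $N_+(P_j)$, then $N_+(P')=\emptyset$, and Lemma 3.2 completes the refutation.

If $\ell$ is a G-C cut, write $\ell+\beta=\sum_{g\in\Gamma'}\alpha_gg$ with $\alpha\ge0$ and $0\le\beta<1$. As in Cook, Coullard and Turán (1987), put $\ell'=\ell-\sum\lfloor\alpha_g\rfloor g$. This is a G-C cut for $\Gamma'$ with $\|\ell'\|_\infty\le1+\sum\|g\|_\infty$. Also $\ell'\le\ell<0$ on $P'$, so $\Gamma'\cup\{\ell'\}$ has no real solution. Linear programming provides rational multipliers of polynomial size, both for $\ell'$ and for the final contradiction.

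At the end, $\ell_L$ is valid for $P(\Gamma)$, and one more linear program gives its multipliers. □

By Lemma 2.3, the conclusion also holds for branch-and-cut proofs of length $L$. Thus, for $N_*$-proofs, a superpolynomial lower bound on size is equivalent to one on length.

## 4 Semidefinite Programs and Systems of Flows

A *pencil* is a list $q_0,\dots,q_p$ of homogeneous quadratic polynomials in $y\in R^d$ with integer coefficients. A *solution* is a vector $\alpha\in R^p$ such that $q_0+\sum\alpha_jq_j$ is positive semidefinite. Every rational linear matrix inequality can be written in this way. The pencil is *weakly solvable* if, for every $\delta>0$, some $q_0+\sum\alpha_jq_j+\delta\|y\|^2$ is positive semidefinite.

A *product pencil* is a pencil $a_0b_0,\dots,a_rb_r$, given by integral linear functions $a_k,b_k$ of $y$, such that:

(P1) $b_0$ is not a multiple of $b_k$ for any $k\ge1$;

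(P2) for each $i\le d$ there is an index $k(i)\ge1$ with $a_{k(i)}=y_i$ and $b_{k(i)}=0$.

Condition (P2) can always be met by appending zero products.

**Lemma 4.1** *Suppose $q_j=\sum_{i\in I_j}f_ig_i$ for $j=0,\dots,p$, where the $f_i,g_i$ are integral linear functions and the sets $I_j$ are disjoint and non-empty. Then there is a product pencil with $O(d+\sum|I_j|^2)$ members whose solutions, projected onto their first $p$ coordinates, are exactly the solutions of $q_0,\dots,q_p$.*

**Proof:** Adding a zero term if necessary, assume $|I_0|\ge2$. Introduce new variables $F_i,G_i$ for each $i$. The first $p+1$ products are
$$\Big(\sum_{i\in I_j}F_i\Big)\Big(\sum_{i\in I_j}G_i\Big),\qquad j=0,\dots,p. \tag{3}$$
They are followed by the auxiliary products
$$F_ig_i,\qquad f_iG_i,\qquad (F_i+f_i)(G_i-g_i),\qquad F_iG_{i'}\quad(i\ne i'\text{ in the same }I_j),$$
and by the zero products required for (P2). Condition (P1) holds because no second factor other than $b_0$ involves two of the variables $G_i$ with $i\in I_0$.

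The $j$th product in (3) differs from $q_j$ by a combination of auxiliary products. So every solution of the given pencil extends to one of the new pencil.

Conversely, substitute $F_i=\epsilon_if_i$ and $G_i=\epsilon_ig_i$, and average over independent uniform signs $\epsilon_i$. This preserves positive semidefiniteness, sends the $j$th product in (3) to $q_j$, and sends each auxiliary product to zero. □

Fix a product pencil and a positive integer $m$. Let $V$ be a set of $4m$ vertices, two of which are called $s$ and $t$. We take $r+1$ copies of the complete digraph on $V$, called *layers*. There is a variable $x^k_{uv}$ for the arc $(u,v)$ in layer $k$, so $n=4m(4m-1)(r+1)$.

The *excess* of $u$ in layer $k$ is
$$\mathrm{ex}^k_u=\sum_vx^k_{uv}-\sum_vx^k_{vu}.$$
Let $Y_u=(\mathrm{ex}^{k(1)}_u,\dots,\mathrm{ex}^{k(d)}_u)$. Put $c^0_s=1$, $c^0_t=-1$, and $c^k_u=0$ otherwise. The system $\mathcal F_m$ consists of the literals and the constraints

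$$\mathrm{ex}^k_u=a_k(Y_u)+c^k_u\qquad(k\ge0,\ u\in V), \tag{4}$$
$$b_0(Y_u-Y_v)\le1-x^0_{uv}\qquad(u\ne v), \tag{5}$$
$$\pm\,b_k(Y_u-Y_v)\le1-x^k_{uv}\qquad(k\ge1,\ u\ne v). \tag{6}$$

Each equation stands for two inequalities. The system is feasible: a path from $s$ to $t$ in layer 0, with the other layers empty, is a 0-1 solution. The form to be proved is
$$\tau=b_0(Y_t-Y_s).$$

**Proposition 4.2** *If the product pencil has a solution, then $\tau$ is an $N_+$-cut for $\mathcal F_m$, and a rational solution gives a rational certificate. If the pencil is weakly solvable, then $\tau$ is valid for $N_+(P(\mathcal F_m))$.*

**Proof:** Multiply (5) by $x^0_{uv}$ and sum over all arcs. This gives a certificate for $-\sum_u\mathrm{ex}^0_u\,b_0(Y_u)$. In the same way, (6) gives certificates for $\pm\sum_u\mathrm{ex}^k_u\,b_k(Y_u)$.

The product of an equation (4) with any form has a certificate, so we may substitute for the excesses. Hence, for every $\alpha$ and $\Phi=a_0b_0+\sum\alpha_ka_kb_k$, the polynomial $\tau-\sum_u\Phi(Y_u)$ has a certificate. If $\Phi$ is positive semidefinite, add the sum of squares $\sum_u\Phi(Y_u)$.

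For the second statement, (B) gives a constant $K$ such that $K-\sum_u\|Y_u\|^2$ has a certificate. If $\Phi+\delta\|y\|^2$ is positive semidefinite, the same argument shows that $\tau+\delta K$ is an $N_+$-cut. Let $\delta$ tend to zero. □

## 5 Bounds for Proofs without Rounding

We now show that a short $N_+$-proof of $\tau$ must contain a solution of the pencil. A random restriction first makes each inequality of the proof either slack or supported on few vertices. This is in the spirit of restriction arguments for resolution (Beame and Pitassi 1996). We then examine the certificates near the points where the inequalities are tight.

Fix an $N_+$-proof of $\tau$ from $\mathcal F_m$ of length $L\le2^{m/25}$. A *line* is a form of $\mathcal F_m$ or of the proof.

Let $A$ be the affine space defined by $\mathrm{ex}^k_u=c^k_u$ for all $k$ and $u$, and let $S$ be its set of 0-1 points. On $A$ all $Y_u$ vanish, so the points of $S$ satisfy $\mathcal F_m$, and hence satisfy every line. By total unimodularity, $A\cap[0,1]^n$ is the convex hull of $S$. By Farkas' Lemma, each line $g$ can therefore be written on $A$ as

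$$g=\gamma+\sum_{z\in C(g)}\kappa_zz,\qquad\gamma\ge0,\quad\kappa_z>0, \tag{7}$$

where $C(g)$ is a set of literals. We fix one such expression for each line. For a literal we use the literal itself. For (5) and (6) we use $1-x^k_{uv}$, and for (4) and $\tau$ we use zero. Let $W(g)$ be the set of ends of the arcs occurring in $C(g)$.

A *restriction* consists of a partition of $V$ into classes $V_1,\dots,V_4$ of size $m$, with $s\in V_1$ and $t\in V_3$, together with some fixed values. For each layer $k$ and each pair $\{u,v\}$ inside a class, $x^k_{uv}$ and $x^k_{vu}$ are fixed to the same value, 0 or 1. The arcs between different classes are *free*. Let $S'$ be the set of points of $S$ having the fixed values. A line is *tight* if it vanishes at some point of $S'$.

**Lemma 5.1** *If $m$ exceeds an absolute constant, there is a restriction under which every tight line $g$ has $|W(g)|\le m/2-4$.*

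**Proof:** The lines of $\mathcal F_m$ have $|W(g)|\le2$. Assign the vertices to classes independently and uniformly, and choose an independent uniform bit for each layer and each pair.

Suppose $|W(g)|>m/2-4$. The pairs underlying $C(g)$ contain a forest with more than $m/4-2$ edges. Choose one literal of $C(g)$ for each edge. As the edges form a forest, these literals are fixed to 1 independently, each with probability $\frac14\cdot\frac12$. If any of them is, then $g>0$ on $S'$. So the probability that no literal of $C(g)$ is fixed to 1 is at most $(7/8)^{m/4-2}$.

The classes have equal sizes, with $s\in V_1$ and $t\in V_3$, with probability at least $(4m+1)^{-3}/16$. For large $m$ this exceeds $2^{m/25}(7/8)^{m/4-2}$. □

Fix such a restriction. Let $V_+=V_1\cup V_2$ and $V_-=V_3\cup V_4$, and put $\chi_u=\pm1$ for $u\in V_\pm$. Let $X$ be the affine space of real points which have the fixed values and satisfy, for some $y\in R^d$,

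$$\mathrm{ex}^k_u=\chi_ua_k(y)+c^k_u\qquad\text{for all }k\text{ and }u. \tag{8}$$

By (P2), $Y_u=\chi_uy$ on $X$. Thus $y$ is an affine function on $X$, and (4) holds on $X$. The 0-1 points of $X$ with $y=0$ are the points of $S'$.

A set $C$ of literals of free arcs is *narrow* if it contains no complementary pair, and its arcs lie inside a vertex set $W\supseteq\{s,t\}$ with $|W|\le m/2$. Let $X_C$ and $S_C$ be the subsets of $X$ and $S'$ on which the literals of $C$ vanish. Let $A_C=X_C\cap\{y=0\}$. The free arcs not occurring in $C$ are called *remaining*.

**Lemma 5.2** *Let $C$ be narrow.*

*(a) $S_C$ is non-empty and affinely spans $A_C$, and each remaining arc takes both values on $S_C$.*

*(b) If $\sum\mu_e(x_e^2-x_e)$, summed over the remaining arcs, vanishes on $A_C$, then $\mu=0$.*

*(c) There is a linear map $h$, with integer coefficients of polynomial size, such that for $x\in A_C$ the point $x+h(y)$ lies in $X_C$ and satisfies (8) with the given $y$.*

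**Proof:** (a) The polytope $A_C\cap[0,1]^n$ is a face of the convex hull of $S$. So it suffices to find a point of $A_C$ at which every remaining arc has a value in $(0,1)$.

Consider one layer, and start with value $1/2$ on all remaining arcs. The deficit $D_u=c^k_u-\mathrm{ex}^k_u$ is zero outside $W$. Also $|D_u|\le|W|$ and $\sum D_u=0$. Let $U_\pm=V_\pm\setminus W$; each of these sets has at least $3m/2$ vertices.

For $u\in W\cap V_\pm$, add $D_u/|U_\mp|$ to every arc from $u$ to $U_\mp$. Then, with $D=\sum_{u\in W\cap V_+}D_u$, add $D/(|U_+||U_-|)$ to every arc from $U_-$ to $U_+$. All deficits are now zero. Only remaining arcs have changed, each by at most $1/3$.

(b) Let $e=(u,v)$ be a remaining arc. Choose two vertices outside $W$ in a class containing neither $u$ nor $v$. They give two directed triangles of remaining arcs which share only $e$. The incidence vectors of these triangles are parallel to $A_C$. The bilinear form $\sum\mu_ex_ex'_e$ vanishes on such vectors, so $\mu_e=0$.

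(c) In each layer the remaining arcs connect $V$, and $\sum\chi_u=0$. So a spanning tree of remaining arcs carries a signed integral flow with excess $\chi$ and values at most $2m$ in absolute value. In layer $k$, let $h(y)$ be this flow multiplied by $a_k(y)$. □

Let $g$ be tight. Then $\gamma=0$ in (7), and the literals of $C(g)$ on fixed arcs are zero. We delete these literals from $C(g)$. By Lemma 5.1, $C(g)$ is narrow, and it stays narrow if one literal of a remaining arc is added.

By Lemma 5.2(c), an affine function on $X_C$ which vanishes on $A_C$ is a linear function of $y$. Applying this with $C=\emptyset$, we obtain a linear function $\lambda_g$ such that

$$g=\sum_{z\in C(g)}\kappa_zz+\lambda_g(y)\qquad\text{on }X. \tag{9}$$

**Lemma 5.3** *Let $\ell$ be a tight line of the proof, with certificate (1), and let $C=C(\ell)$. Consider the terms $gz$ with $\alpha_{gz}>0$ for which $z$ is not identically zero on $X_C$. For each of them, $g$ is tight, $C(g)\subseteq C\cup\{1-z\}$, and $g(x)=0$ whenever $x\in S_C$ and $z(x)=1$. Summing over these terms,*

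$$\lambda_\ell(y)=\sum\alpha_{gz}\,z\,\lambda_g(y)+\bar\sigma(y)\qquad\text{on }X_C, \tag{10}$$

*where $\bar\sigma$ is a positive semidefinite quadratic form and $\bar\sigma(y)=\sigma$ on $X_C$. Moreover,*

$$\lambda_\ell=\sum\alpha_{gz}\,z(x)\,\lambda_g\qquad\text{for every }x\in S_C. \tag{11}$$

**Proof:** On $S_C$ the line $\ell$ is zero and every term of its certificate is non-negative. So every term vanishes there. In particular, each form squared in $\sigma$ vanishes on $A_C$, by Lemma 5.2(a). It is therefore a linear function of $y$ on $X_C$. This gives $\bar\sigma$.

Take one of the terms $gz$ under consideration. Either $z$ is identically 1 on $X_C$, or it is a literal of a remaining arc. Let $C'$ be $C$ in the first case and $C\cup\{1-z\}$ in the second. Then $g$ vanishes on the non-empty set $S_{C'}$, so $g$ is tight. Every literal of $C(g)$ vanishes on $S_{C'}$, and so belongs to $C'$ by Lemma 5.2(a). Hence on $X_C$,
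$$gz=z\lambda_g(y)+\kappa z(1-z)$$
for some constant $\kappa$.

Restricting the certificate to $X_C$ now gives (10), except for an additional term $\sum\mu_e(x_e^2-x_e)$ over the remaining arcs. Setting $y=0$ shows that this term vanishes on $A_C$. By Lemma 5.2(b), it is zero.

Finally, evaluate (10) at $x+\epsilon h(y)$ and compare the coefficients of $\epsilon$. This gives (11). □

For $x\in S'$, let $\Lambda(x)$ be the convex cone of linear functions generated by
$$-(\chi_u-\chi_v)\,b_0\quad\text{for }x^0_{uv}=1,\qquad\qquad\pm(\chi_u-\chi_v)\,b_k\quad\text{for }x^k_{uv}=1,\ k\ge1 .$$
Arcs inside $V_+$ or inside $V_-$, and in particular all fixed arcs, contribute nothing to $\Lambda(x)$.

**Lemma 5.4** *If $g$ is a line, $x\in S'$ and $g(x)=0$, then $\lambda_g\in\Lambda(x)$.*

**Proof:** For the literals and for (4) we have $\lambda_g=0$. A line (5) or (6) vanishes at $x$ only if its arc has value 1, and then $\lambda_g$ is one of the generators. For the lines of the proof, use induction and (11). Only terms with $z(x)=1$ contribute to (11), and in these the earlier line vanishes at $x$. □

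**Theorem 5.5** *There is an absolute constant $m_0$ such that the following holds for every product pencil and every $m\ge m_0$. If $\tau$ has an $N_+$-proof from $\mathcal F_m$ of length at most $2^{m/25}$, then the pencil has a solution. If this proof is rational, then the pencil has a rational solution of size polynomial in the sizes of the proof, the pencil and $\mathcal F_m$.*

**Proof:** Call a tight line $g$ *plain* if $C(g)$ contains no literal of the form $1-x_e$. The plain lines of $\mathcal F_m$ have $\lambda_g=0$. The line $\tau$ is plain, and $\lambda_\tau=-2b_0$ is non-zero by (P1). Let $\ell$ be the first plain line of the proof with $\lambda_\ell\ne0$. Put $C=C(\ell)$ and $W=W(\ell)\cup\{s,t\}$.

Consider a term of (10) in which $z$ is identically 1 on $X_C$, or $z=1-x_e$ for a remaining arc $e$. By Lemma 5.3 its line $g$ is plain, so $\lambda_g=0$. Thus (10) becomes

$$\lambda_\ell(y)=\sum x^k_{uv}\,\nu^k_{uv}(y)+\bar\sigma(y)\qquad\text{on }X_C, \tag{12}$$

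where the sum is over the remaining arcs. Each $\nu^k_{uv}$ is a non-negative combination of the functions $\lambda_g$ of lines multiplied by $x^k_{uv}$. By Lemmas 5.3 and 5.4,

$$\nu^k_{uv}\in\Lambda(x)\qquad\text{whenever }x\in S_C\text{ and }x^k_{uv}=1. \tag{13}$$

By (11), $\sum x^k_{uv}\nu^k_{uv}$ is constant on $S_C$, and hence on $A_C$. It therefore vanishes on every signed circulation of remaining arcs. So there are linear functions $\pi^k_u$ with $\nu^k_{uv}=\pi^k_u-\pi^k_v$ for all remaining arcs.

On $X_C$, the arcs of $C$ have value zero, because $\ell$ is plain. The fixed arcs cancel in opposite pairs. Hence the sum in (12) equals $\sum_{k,u}\pi^k_u(y)\,\mathrm{ex}^k_u$. Substitute (8), and separate the parts which are linear and quadratic in $y$. We obtain

$$\lambda_\ell=\pi^0_s-\pi^0_t,\qquad\bar\sigma=-\sum_ka_k\Pi_k,\qquad\text{where }\ \Pi_k=\sum_u\chi_u\pi^k_u. \tag{14}$$

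It remains to identify the functions $\Pi_k$. Choose $v_2\in V_2$ and $v_4\in V_4$ outside $W$. Let $x^\circ\in S_C$ be the point whose only free arcs of value 1 form the path $s,v_2,v_4,t$ in layer 0. Only the middle arc contributes to $\Lambda(x^\circ)$, so this cone is generated by $-b_0$. By Lemma 5.4,
$$\lambda_\ell=-\beta b_0\qquad\text{for some }\beta>0 .$$

Next let $u,v$ lie in different classes, and not both in $W$. Choose $v_2,v_4$ as above and distinct from $u,v$. Add to $x^\circ$ the arcs $(u,v)$ and $(v,u)$ in layer $k$, obtaining a point $x\in S_C$. By (13), both $\pi^k_u-\pi^k_v$ and its negative lie in $\Lambda(x)$.

Suppose $k\ge1$. Then $\Lambda(x)$ is contained in the cone generated by $\pm b_k$ and $-b_0$. By (P1), $\pi^k_u-\pi^k_v$ is a multiple of $b_k$. The pairs $u,v$ in question connect $V$, and $\sum\chi_u=0$. So $\Pi_k$ is a multiple of $b_k$.

Suppose $k=0$ and $\chi_u=\chi_v$. Then $\Lambda(x)$ is generated by $-b_0$, so $\pi^0_u=\pi^0_v$. Such pairs connect $V_+$, and they connect $V_-$. Hence
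$$\Pi_0=2m(\pi^0_s-\pi^0_t)=-2m\beta b_0 .$$

By (14), there are real numbers $\alpha_k$ such that

$$\frac{\bar\sigma}{2m\beta}=a_0b_0+\sum_{k\ge1}\alpha_ka_kb_k. \tag{15}$$

The left-hand side is positive semidefinite, so $\alpha$ is a solution.

Finally, $\bar\sigma(y)=\sigma(x^\circ+h(y))$ and $-\beta b_0(y)=\ell(x^\circ+h(y))$, where $\sigma$ is the sum of squares in the certificate of $\ell$. If the proof is rational, the left-hand side of (15) is therefore rational and of polynomial size. Then (15) is a solvable rational linear system in $\alpha$, and it has a rational solution of polynomial size. □

We can now transfer each of the difficulties (i)–(iii) to cutting-plane proofs.

**Theorem 5.6** *There are three explicit families of feasible 0-1 systems $\Sigma$ and forms $\tau$ with the properties below. The systems have $n$ variables, $O(n)$ constraints and bounded integer coefficients. Here "proof" means a branch-and-cut proof of $\tau$ from $\Sigma$ using $N_+$-cuts and branching on variables.*

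*(i) $\tau$ is valid for $N_+(P(\Sigma))$, but every proof has length $2^{\Omega(\sqrt n)}$.*

*(ii) $\tau$ is an $N_+$-cut, but every rational proof has length $2^{\Omega(\sqrt n)}$.*

*(iii) $\tau$ has a rational proof of length one, but every rational proof has size $2^{\Omega(n^{1/3})}$.*

*In all three cases, $\tau$ has a rational $N_*$-proof of polynomial size.*

**Proof:** By Lemma 2.3 we may ignore branching. In each case we take $\Sigma=\mathcal F_m$ for a suitable product pencil, and apply Proposition 4.2 and Theorem 5.5.

(i) Take $a_0=y_1$, $b_0=y_2$ and $a_1=b_1=y_1$, together with the zero products required by (P2). No polynomial $y_1y_2+\alpha y_1^2$ is positive semidefinite. However, $y_1y_2+y_1^2/(4\delta)+\delta y_2^2$ is a square, so the pencil is weakly solvable. Here $n=O(m^2)$.

(ii) Apply Lemma 4.1 to
$$q_0=y_1^2+2y_2^2+4y_3y_4,\qquad q_1=2y_1y_2+2y_3^2+y_4^2 .$$
The polynomial $q_0+\alpha q_1$ is positive semidefinite exactly when $\alpha^2\le2$, $\alpha\ge0$ and $\alpha^2\ge2$. So $\alpha=\sqrt2$ is the only solution. Again $n=O(m^2)$.

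(iii) We use repeated squaring, as in Khachiyan's example (see Pataki and Touzov 2021). Apply Lemma 4.1 to
$$q_0=y_0^2-4y_0y_1,\qquad q_j=y_j^2-2y_0y_{j+1}\quad(1\le j<m),\qquad q_m=y_m^2 .$$
This gives $O(m)$ layers, so $n=O(m^3)$. Writing $\alpha_0=2$, we have
$$q_0+\sum_{j=1}^m\alpha_jq_j=y_0^2+\sum_{j=1}^m\big(\alpha_jy_j^2-2\alpha_{j-1}y_0y_j\big).$$
The choice $\alpha_j=m\alpha_{j-1}^2$ turns this into $\frac1m\sum_j(y_0-m\alpha_{j-1}y_j)^2$. This solution is rational, and it extends to a rational solution of the product pencil.

In any solution, the $2\times2$ principal minors give $\alpha_j\ge\alpha_{j-1}^2$, and so $\alpha_m\ge2^{2^m}$. A rational proof thus either has length greater than $2^{m/25}$, or has size $B$ such that a fixed polynomial in $B$ and $m$ is at least $2^m$. In both cases its size is $2^{\Omega(m)}$.

The last statement follows from Theorem 3.3. □

Section 2 of Dash (2002) observes that every inequality valid for the linear closure $N(P)$ is an $N$-cut, and states the same for $N_+$. Part (i) shows that the statement for $N_+$ needs a qualification. The cone of $N_+$-cuts need not be closed, and an inequality in its closure may have no short $N_+$-proof. The statement is correct for the inequality $-1\ge0$, by (C).

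## 6 Some open questions

The argument of Section 5 relies on every line being valid for the set $S$, and this fails in a refutation. The main question left open is the following.

**Question 6.1** *If a rational system has an $N_+$-refutation of length $L$, does it have a rational $N_+$-refutation of size polynomial in $L$ and the size of the system?*

By Theorem 3.5, the answer is positive once G-C cuts are allowed in the new refutation. A negative answer would therefore also show that G-C cuts can reduce the size of $N_+$-refutations superpolynomially.

Our one-cut proofs use squares in an essential way. For the linear operators $N$ and $N_0$, a single cut of small size always has small multipliers. Large numbers could still accumulate over many cuts.

**Question 6.2** *Are length and size polynomially related for $N$-proofs, or for lift-and-project proofs, when G-C cuts are not allowed?*
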